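# Schema-Guided Tree Language Induction without State Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Champavère, Gilleron, Lemay and Niehren showed that deterministic tree automata are identifiable from polynomial time and data relative to a schema. Their proof rests on two results established elsewhere: the convergence of the state merging algorithm RPNI on trees, and a fast inclusion test. We give a short proof that needs neither. It achieves the same running time, $O(|S|^3|D|)$ for a sample $S$ and a schema $D$, with characteristic samples of at most $|A|^2$ trees for a target $A$, whatever the schema. The argument also covers unranked trees and monadic queries.

## 1. Introduction

The documents handled by a Web information extraction system usually conform to a known schema. A learner that infers a tree language or a node selection query for such documents should respect the schema in two ways. Its hypotheses should accept valid documents only, and it should succeed without being shown an invalid one.

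Champavère et al. (2007) formalized this task and proved that it can be solved with polynomial time and data when targets and schemas are deterministic tree automata. They follow earlier work on words (Kermorvant & de la Higuera, 2002; Coste et al., 2004). Their learner merges states as RPNI does, tests inclusion in the schema after each merge, and backtracks on failure. Its convergence is reduced to that of RPNI for trees (Oncina & García, 1993), and its running time to the inclusion algorithm published in (Champavère et al., 2009). The later treatment of schema-guided pruning by Niehren et al. (2013) also builds on the traditional learner for tree automata.

In this paper, we prove the theorem from the definitions. Our learner runs the Myhill–Nerode construction, and treats two trees as equivalent unless the data separate them. The schema is only run on individual trees and intersected with the result at the end. There are no cascades of merges, no intermediate hypothesis languages and no inclusion tests to analyze. Convergence comes down to two observations: with complete information the construction is correct, and each of its decisions is forced by at most two trees.

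The ingredients are classical. Choosing states among visibly different examples, with a default automaton in case of failure, is the method of Gold (1978) for words; see also (Angluin et al., 2022). Separation is called apartness by Vaandrager et al. (2022). Besombes and Marion (2004) plug subtrees of positive examples into contexts of positive examples, and submit the results to a membership oracle. Lemay et al. (2010) give a Gold-style learner for top-down transducers with a known domain. Samples that force a learner to replay an ideal computation appear in (Goldman & Mathias, 1996; Bohn & Löding, 2021; Löding & Walukiewicz, 2025). From Champavère et al. (2007) we keep the idea that invalid trees are free negative examples and can be dropped from a characteristic sample. Our contribution is to assemble these ideas into a complete proof that bypasses both imported results and loses nothing in the bounds.

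Section 2 contains the whole proof. Section 3, on which the theorem does not depend, derives the inclusion test by a short count. Section 4 applies the argument to XML queries.

## 2. Schema-Guided Language Induction

Let $T$ be the set of trees over finitely many constants and one binary symbol $@$. A *context* $c$ is a tree with one leaf replaced by a hole, and $c[t]$ is the result of filling the hole with $t$. For $X\subseteq T$, we write $\mathrm{sub}(X)$ for the set of subtrees of trees of $X$, these trees included.

A *deterministic tree automaton* $A$ has finitely many states, some of them final, and rules $a\to p$ and $p_1@p_2\to p$ with pairwise distinct left-hand sides. Applying the rules bottom-up evaluates each tree to at most one state. The language $L(A)$ consists of the trees that evaluate to a final state. The size $|A|$ counts states and rules. The usual product $A\times D$ is deterministic, recognizes $L(A)\cap L(D)$, and is computed in time $O(|A||D|)$. A finite set $X$ is recognized by its *subtree automaton*, which has states $\mathrm{sub}(X)$, final states $X$, and a rule $t\to t$ for each state $t$. Here and below, a left-hand side $t=t_1@t_2$ is read as $@$ applied to the states $t_1$ and $t_2$.

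A *schema* is a deterministic tree automaton $D$. A *sample* $S=(S^+,S^-)$ is a pair of disjoint finite subsets of $L(D)$, and $|S|$ is its total number of nodes. It is a sample *for* $L$ if $S^+\subseteq L$ and $S^-\cap L=\emptyset$. An automaton $A$ is *compatible* with $S$ if $S$ is a sample for $L(A)$. In time bounds, sizes are taken to be at least 1.

### 2.1. Separation Test

Let $X,Y\subseteq T$ be disjoint, possibly infinite sets. They stand for the trees known to lie inside and outside the target. Two trees $s,t$ are *separated* by $(X,Y)$ if, for some context $c$, one of $c[s],c[t]$ is in $X$ and the other is in $Y$. No tree is separated from itself. A sample and a schema supply the pair

$$X_S=S^+,\qquad Y_S=S^-\cup\bigl(T\setminus L(D)\bigr).$$

**Proposition 1.** *The table of all pairs of trees in $\mathrm{sub}(S^+)$ separated by $(X_S,Y_S)$ can be computed in time $O(|S|^3|D|)$.*

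*Proof.* List the at most $|S|$ distinct trees of $\mathrm{sub}(S^+)$ by pairwise comparison, in time $O(|S|^3)$. There are at most $|S|$ ways to write a positive example as $c[s]$, one per node. For each of them and each $t\in\mathrm{sub}(S^+)$, record $(s,t)$ and $(t,s)$ if $c[t]\in Y_S$. The tree $c[t]$ has at most $2|S|$ nodes. Comparing it with all of $S^-$ costs $O(|S|)$, and running $D$ on it costs $O(|S||D|)$. ∎

### 2.2. Schema-Guided Learner

Order $T$ by size, breaking ties lexicographically. The following procedure builds a list $R$ of trees, which serve as states. A *candidate* is a tree of $\mathrm{sub}(X)$ that has not yet been treated and is either a constant or of the form $r_1@r_2$ with $r_1,r_2\in R$.

> **build**$(X,Y)$. Start with $R$ empty and no rules. While there is a candidate, treat the least candidate $t$ as follows.
>
> 1. If $t$ is separated by $(X,Y)$ from every member of $R$, append $t$ to $R$.
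> 2. Add the rule $t\to r$, where $r$ is the first member of $R$ not separated from $t$.
>
> Return the automaton with these rules, states $R$, and final states $R\cap X$.

The result is deterministic because no tree is treated twice.

> **learner**$(S,D)$. Compute $H=\mathrm{build}(X_S,Y_S)$. If $H$ is compatible with $S$, return $H\times D$. Otherwise return the subtree automaton of $S^+$.

**Proposition 2.** *In time $O(|S|^3|D|)$, the learner returns a deterministic automaton that is compatible with $S$ and whose language is included in $L(D)$.*

*Proof.* Both possible outputs have these properties, since $S^+\subseteq L(D)$. Sort $\mathrm{sub}(S^+)$ in time $O(|S|^3)$ and compute the table of Proposition 1. Then build performs at most $|S|$ rounds. Each scans $\mathrm{sub}(S^+)$ and $R$, and adds one rule and at most one state, so $|H|\le 2|S|$. The rounds and the compatibility check thus cost $O(|S|^2)$, and the output costs $O(|S||D|)$. ∎

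### 2.3. Identification from Polynomial Time and Data

We use the learning model of Champavère et al. (2007, Definition 1).

**Definition 1.** Deterministic tree automata are *identifiable from polynomial time and data with respect to schemas* if there are an algorithm and polynomials $p_1,p_2$ such that the following hold for every schema $D$.

(i) On every sample $S$, the algorithm returns in time $O(p_1(|S|,|D|))$ a deterministic automaton compatible with $S$ whose language is included in $L(D)$.

(ii) For every deterministic $A$ with $L(A)\subseteq L(D)$, there is a sample $S_A$ for $L(A)$, with at most $p_2(|A|)$ trees, such that the algorithm returns an automaton for $L(A)$ on every sample $S\supseteq S_A$ for $L(A)$.

Recall that samples contain trees of $L(D)$ only. Note also that the bound on $S_A$ may not depend on $D$.

**Theorem 1.** *The learner satisfies Definition 1 with $p_1=|S|^3|D|$ and $p_2=|A|^2$.*

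Condition (i) is Proposition 2. For (ii), fix a deterministic automaton $A$ with $n$ states and $m$ rules, and put $L=L(A)$. We call the execution of $\mathrm{build}(L,T\setminus L)$ the *ideal run*. It is used in the analysis only.

**Lemma 1.** *The ideal run treats at most $m$ trees and returns an automaton for $L$ with at most $n$ states.*

*Proof.* Write $s\equiv t$ if $s$ and $t$ are not separated by $(L,T\setminus L)$, that is, if $c[s]\in L\Leftrightarrow c[t]\in L$ for all $c$. This equivalence relation is compatible with $@$ (replace one argument at a time), and it preserves membership in $L$ and in $\mathrm{sub}(L)$.

Treated trees lie in $\mathrm{sub}(L)$, so $A$ evaluates each of them to a state. Trees with the same state are equivalent, whereas members of $R$ are pairwise inequivalent. Hence the members of $R$ have distinct states, and consequently distinct treated trees use distinct rules of $A$ at their roots. This gives both bounds.

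Let $H$ be the result. Every rule $u\to r$ of $H$ has $u\equiv r$. By induction, if $H$ evaluates $t$ to $r$, then $t\equiv r$. Since the final states are $R\cap L$, it remains to show that $H$ evaluates every $t\in\mathrm{sub}(L)$ to some state. We use induction on $t$ and the fact that no candidate is left at the end. If $t$ is a constant, it has been treated. If $t=t_1@t_2$, let $t_i$ evaluate to $r_i$. Then $r_1@r_2\equiv t$, so $r_1@r_2$ lies in $\mathrm{sub}(L)$ and has been treated. In both cases the required rule exists. ∎

**Lemma 2.** *There is a set $W$ of at most $|A|^2$ trees such that $\mathrm{build}(X,Y)$ returns the same automaton as the ideal run whenever*

$$X\subseteq L,\qquad Y\cap L=\emptyset,\qquad W\subseteq X\cup Y.\tag{$*$}$$

*Proof.* For each tree $t$ treated in the ideal run, put into $W$:

- one tree of $L$ having $t$ as a subtree, namely $t$ itself if $t\in L$;
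- for each state $r\not\equiv t$ of the ideal result, two trees $c[t]$ and $c[r]$ of which exactly one is in $L$.

This makes at most $m(1+2n)\le(m+n)^2=|A|^2$ trees.

Assume $(*)$, so that $W\cap L\subseteq X$ and $W\setminus L\subseteq Y$. Suppose that the run on $(X,Y)$ has agreed with the ideal run so far. Since $X\subseteq L$, each of its candidates is an ideal candidate, so it stops if the ideal run stops. Otherwise, the least ideal candidate $t$ is in $\mathrm{sub}(X)$ by the first item, and both runs treat $t$ next.

Let $r\in R$. If $r\not\equiv t$, then $(X,Y)$ separates $r$ and $t$ by the second item. If $r\equiv t$, it does not, because $X\subseteq L$ and $Y\cap L=\emptyset$. Both runs therefore take the same step, and by induction they agree throughout. Finally, $R\cap X=R\cap L$ by the first item. ∎

*Proof of Theorem 1.* Suppose $L\subseteq L(D)$. Let $S_A$ consist of the trees of $W\cap L(D)$, labeled according to $L$. For every sample $S\supseteq S_A$ for $L$, the pair $(X_S,Y_S)$ satisfies $(*)$: the trees of $W$ inside $L(D)$ are in the sample, and the others are in $Y_S$ by definition. By Lemmas 1 and 2, $L(H)=L$. So $H$ is compatible with $S$, and the learner returns $H\times D$, which recognizes $L\cap L(D)=L$. ∎

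## 3. Inclusion by Counting

Although Theorem 1 no longer needs it, the inclusion test of Champavère et al. (2007, Propositions 1 and 2) is useful in itself. The three conditions below are the negations of their failure conditions. Counting is also the idea behind the incremental algorithm of (Champavère et al., 2009). When only the worst-case bound is wanted, one comparison per rule suffices.

In this section, $B$ may be nondeterministic and have $\epsilon$-rules. As in the original statement, we assume that $B$ is *productive*: each state occurs in an accepting run. The usual linear-time removal of useless states ensures this. For a state $p$ of $B$, let $Q(p)$ be the set of states $q$ of $D$ such that some tree evaluates to $p$ in $B$ and to $q$ in $D$.

**Proposition 3.** *We have $L(B)\subseteq L(D)$ if and only if:*

(a) *every constant with a rule in $B$ has a rule in $D$;*

(b) *for each rule $p_1@p_2\to p$ of $B$, exactly $|Q(p_1)|\cdot|Q(p_2)|$ rules $q_1@q_2\to q$ of $D$ satisfy $q_1\in Q(p_1)$ and $q_2\in Q(p_2)$;*

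(c) *for each final state $p$ of $B$, all states in $Q(p)$ are final.*

*These conditions can be checked in time $O(|B||D|)$.*

*Proof.* Since $D$ is deterministic, (b) says that every pair in $Q(p_1)\times Q(p_2)$ has a rule. By induction on trees, (a) and (b) then imply that every tree with a state in $B$ has a state in $D$, and (c) gives the inclusion.

Conversely, inclusion implies (c) directly. By productivity, it also implies that every tree with a state in $B$ is in $\mathrm{sub}(L(D))$, and so has a state in $D$. Applying this to constants gives (a). Applying it to $t_1@t_2$, where $t_i$ witnesses $q_i\in Q(p_i)$, gives (b).

The facts $q\in Q(p)$ form the least model of $O(|B||D|)$ propositional Horn clauses of bounded length. There is one clause for each rule of $B$ and rule of $D$ with the same symbol, and one for each $\epsilon$-rule of $B$ and state of $D$. Unit propagation computes the least model in linear time (Dowling & Gallier, 1984). Each instance of (a), (b) or (c) then takes one scan of $D$. ∎

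In particular, the at most $|S|^2$ inclusion tests of schema-guided RPNI cost $O(|S|^3|D|)$ even when each starts from scratch. This is the count behind Proposition 3 of Champavère et al. (2007).

Our learner can also use the test once, and return $H$ in place of $H\times D$ when $L(H)\subseteq L(D)$. On samples containing $S_A$, its output then has the fewest states and rules of any deterministic automaton for $L$. Indeed, the ideal run depends on $L$ alone, and Lemma 1 applies to every such automaton.

## 4. Schema-Guided Query Induction

XML trees are unranked. Currying maps $a(t_1,\dots,t_k)$ recursively to $(\cdots(a@t_1)\cdots)@t_k$. It is a bijection onto $T$ that turns nodes into leaves and at most doubles the size. Deterministic stepwise automata are deterministic tree automata on these encodings (Carme et al., 2004). Theorem 1 therefore holds unchanged for unranked trees, with stepwise automata as targets and schemas.

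For queries we also work on encodings. An *annotated tree* $u$ carries a bit on each leaf, and $\pi(u)$ is the tree obtained by erasing the bits. A set of annotated trees is *functional* if $\pi$ is injective on it. A *node selecting tree transducer* (NSTT) is here a deterministic automaton $A$ with a functional language (Carme et al., 2007). Its query $q_A$ selects in $t$ the leaves marked 1 in the accepted annotation of $t$, and nothing if there is no such annotation.

A *query sample* is a finite functional set $S$ with $\pi(S)\subseteq L(D)$. It is a sample *for* $q$ if each $u\in S$ marks exactly the leaves in $q(\pi(u))$.

**Corollary 1.** *There is a polynomial-time algorithm that maps a schema $D$ and a query sample $S$ to an NSTT $B$ such that $\pi(L(B))\subseteq L(D)$ and $S$ is a sample for $q_B$. For every NSTT $A$ with $\pi(L(A))\subseteq L(D)$, there is a sample $S_A$ for $q_A$, with at most $16|A|^2$ trees, such that $q_B=q_A$ whenever $S\supseteq S_A$ is a sample for $q_A$.*

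*Proof.* Let $D'$ be $D$ with each rule $a\to q$ replaced by $(a,0)\to q$ and $(a,1)\to q$. Put

$$X=\{u\in S\mid u\text{ contains a }1\},\qquad Y=\{u\notin X\mid \pi(u)\in\pi(S)\text{ or }\pi(u)\notin L(D)\}.$$

Membership in $Y$ is decidable in polynomial time, so $H=\mathrm{build}(X,Y)$ is computed in polynomial time as in Section 2. If $X\subseteq L(H)$ and $L(H)\cup S$ is functional, return $H\times D'$. Otherwise return the subtree automaton of $X$. In both cases $X\subseteq L(B)\subseteq L(D')$ and $L(B)\cup S$ is functional, so $B$ has the required properties.

To test functionality, take the disjoint union of $H$ and the subtree automaton of $S$. Compute all triples $(p,p',d)$ such that two annotations of one tree evaluate to $p$ and $p'$, where the bit $d$ tells whether the annotations differ. This is a polynomial-time saturation. Pairs of rules $(a,b)\to p$ and $(a,b')\to p'$ give the initial triples, and pairs of binary rules combine two triples, taking the disjunction of their bits. The language is functional exactly when no triple $(p,p',1)$ has both states final.

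Now let $L$ be the set of trees of $L(A)$ that contain a 1. It defines the query $q_A$, and adding one bit to the states of $A$ gives a deterministic automaton for $L$ of size at most $4|A|$. Take $W$ from Lemma 2 for this automaton. Let $S_A$ consist of the trees of $\pi(W)\cap L(D)$, annotated by $q_A$.

Let $S\supseteq S_A$ be a sample for $q_A$. Then $X\subseteq L$ and $W\subseteq X\cup Y$. If $u\in L$, then $\pi(u)\in L(D)$, and the only possible annotation of $\pi(u)$ in $S$ is $u$ itself, so $u\notin Y$. Thus $(*)$ holds and $L(H)=L$. The set $L\cup S$ is functional, since all its trees are annotated by $q_A$. Hence the output is $H\times D'$, which recognizes $L$. ∎

## 5. Conclusion

Schema-guided identification follows from the Myhill–Nerode construction and a list of witnesses for one of its runs. Witnesses outside the schema need not be supplied, and a single product keeps the output inside the schema.

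Our learner differs from RPNI, and we do not claim that it is better in practice. On a sample that is not characteristic it may return just the positive examples, where state merging would still try to generalize. Nor have we treated the pruning heuristics for partial annotations outlined by Champavère et al. (2007). Learnability under pruning involves a stability condition on the query, for which we refer to Niehren et al. (2013).
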